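# Sharp transference between networks of single- and multi-spike neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons does it cost to pass between single-spike and multi-spike neural networks? For a network of $n$ neurons with at most $N_s$ spikes each, Dold and Petersen gave the bounds $N_sn$ (multi-spike to single-spike) and roughly $\frac{6}{\pi^2}N_sn$ (the converse). We show that the second bound need not grow with $N_s$. Exact simulation is possible with $2n$ neurons, and with $n+2$ for non-leaky neurons. For feedforward networks of leaky neurons, and an arbitrarily small loss of accuracy, the worst-case cost is $n+\Theta(\lceil n/N_s\rceil)$. In contrast, the first bound cannot be lowered by even one neuron, whatever the decoder. We also treat hard refractory periods, which were left open. For acyclic networks, $4N_sn$ single-spike neurons suffice in the leaky model, again with arbitrarily small loss. In the non-leaky model with exponential synapses, no finite number suffices.

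## 1 Introduction

What is lost when a theorem about neurons that fire once is applied to neurons that fire repeatedly? Much of the theory of spiking neural networks (NNs) concerns the first kind. This includes exact gradients [2, 3], the emulation of ReLU networks [4], approximation rates [5], and bounds on the number of causal pieces [6, 7, 8]. Most networks used in practice are of the second kind.

Dold and Petersen [1] connected the two settings for neurons whose reset is a constant offset. They replace a multi-spike neuron by $N_s$ single-spike neurons. Conversely, they replace a single-spike neuron by one multi-spike neuron for each square-free integer up to $N_s$, which is about $6N_s/\pi^2$ neurons. Their principle has been used to carry lower bounds over to multi-spike networks (see [7]), and we know of no improvement of it. They do not address optimality, and they suggest that the first replacement may be impossible under a hard refractory period.

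Our results, stated in Theorems 1 and 2, can be summarised as follows.

1. **Single-spike to multi-spike.** The bound $\frac{6}{\pi^2}N_sn$ drops to $2n$ in all models considered here, and to $n+2$ without leak. For leaky integrate-and-fire (LIF) neurons, $n+n/N_s$ neurons can be necessary, and about $n+2n/N_s$ suffice up to an arbitrarily small loss.
2. **Multi-spike to single-spike.** The bound $N_sn$ is optimal for all $n$ and $N_s$, even for a binary target and an arbitrary decoder.
3. **Hard refractory periods.** For LIF neurons, transference holds with $4N_sn$ neurons up to an arbitrarily small loss. For non-leaky integrate-and-fire (nLIF) neurons, it fails for one neuron that fires twice.

The construction in [1] cancels surplus spikes, whereas ours prevent them. Without leak, one pair of auxiliary neurons lifts all membrane potentials to just below a very high threshold. After its reset, a neuron is too far from this threshold to fire again. For refractory periods, we store in a spike latency the potential that the neuron has to forget, and then subtract it. The two optimality results come from inputs with many independently timed events, each of which requires its own spike.

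Several ingredients have precedents. Lagorce and Benosman [9] store values in a membrane by starting and stopping a current. Maass [10] reads values off spike latencies. The combination of shared inhibition and recurrent excitation is familiar from winner-take-all circuits, see for instance [11]. Our impossibility proof combines Mostafa's change of variables [2] with the piece-counting argument of [6, 7].

We first fix the setting, then state and prove the results, and close with their limitations.

## 2 Background

### 2.1 Learning task

Fix $0<T<\infty$. As in [1], $S_N$ is the set of ordered spike trains in $[0,T]$ with at most $N$ spikes. We regard it as a disjoint union of simplices, so it is compact. Inputs come from a set $\Omega\subseteq S_K^{d_{\rm in}}$ carrying a Borel measure $\mu$, and $\|\cdot\|_p$ denotes the $L^p(\mu)$ (quasi-)norm.

A decoder is a measurable map $D:S_{N_s}^{d_{\rm out}}\to\mathbb R^{d_{\rm dec}}$. The target is any measurable $F:\Omega\to\mathbb R^{d_{\rm dec}}$, which includes the targets $F=D\circ f$ of [1]. A *merging decoder* is a map $D'=D\circ A$, where $A$ merges the spikes of prescribed groups of neurons into one train per group. This is the decoder used in [1].

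### 2.2 Spiking neuron models

Let $\kappa:\mathbb R\to\mathbb R$ be continuous, zero on $(-\infty,0]$, and positive on $(0,\infty)$. A neuron $v$ has a threshold $\vartheta_v>0$ and a *free potential*
$$P_v(t)=\sum_y w_{vy}\sum_{s\text{ spike of }y}\kappa(t-s-d_{vy}).$$
Here $y$ runs over input channels and other neurons, with weights $w_{vy}\in\mathbb R$ and delays $d_{vy}\ge0$. We call $s+d_{vy}$ an *arrival* at $v$. Put
$$\tau(P,\vartheta)=\min\{t\in[0,T]:P(t)\ge\vartheta\},\qquad \min\emptyset=\infty .$$
A single-spike neuron fires only at $\tau(P_v,\vartheta_v)$. The value $\infty$ means silence, and terms that contain it are zero. For multi-spike neurons we consider two families.

**Offset models.** The kernel is arbitrary and each spike permanently subtracts $\vartheta$. The $k$-th spike thus occurs at $\tau(P,k\vartheta)$. This is the reset assumed in [1].

**The models $\mathrm{IF}(a,b,\rho)$, with $a,b,\rho\ge0$.** The potential starts at zero and obeys $u'=-au+I$. An arrival of weight $w$ at time $s$ adds $we^{-b(t-s)}$ to the current $I(t)$ for $t\ge s$. Hence
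$$\kappa(t)=e^{-at}\int_0^te^{(a-b)s}\,ds\qquad(t\ge0).$$
After a spike, $u$ is set to zero and clamped there for a time $\rho$, while $I$ keeps evolving. The spike times are $t_1=\tau(P,\vartheta)$ and
$$t_{k+1}=\tau(U_{t_k+\rho}[P],\vartheta),\qquad U_r[P](t)=\big(P(t)-e^{-a(t-r)}P(r)\big)\mathbf 1_{t\ge r}.\tag{1}$$

This family contains the simple spike response model ($a=b=0$), the nLIF model ($a=0<b$), and the LIF model ($a,b>0$). For $\rho=0$ the reset is the usual subtractive one, and $\mathrm{IF}(0,b,0)$ is an offset model. For $a>0$ the effect of a reset decays. Although LIF neurons are listed in [1], the $k$-th spike of such a neuron therefore need not occur at $\tau(P,k\vartheta)$, and a separate argument is needed even for $\rho=0$.

The two networks being compared always have the same kernel.

### 2.3 Network architectures

We use the architecture of [1]. Neurons are arranged in layers, synapses may join neurons in the same or in different layers, and autapses are forbidden. We allow at most one synapse per ordered pair, and no biases. A network is *acyclic* if its synapses form no directed cycle.

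Multiplying the threshold and incoming weights of a neuron by one positive number changes no spike. Any bound $B$ on the weights can thus be restored after a construction, and we do not track it.

Since $\kappa(0)=0$, a spike affects other potentials only at later times. Two finite families of spike trains that obey all firing rules therefore cannot have a first time at which they differ. To determine the response of a network, it is enough to exhibit one such family.

### 2.4 Bounded number of spikes

Each input channel carries at most $K$ spikes. The number $K$ is arbitrary and enters none of our neuron counts. A multi-spike NN is *$N_s$-bounded* if no neuron fires more than $N_s$ times on any input in $\Omega$. In [1] such a bound is a standing assumption on the dynamics. For the networks that we construct, it is part of the conclusion.

## 3 Results

**Theorem 1 (Transference principle).** *Let $n,L,N_s\in\mathbb N$, $p\in(0,\infty]$ and $\epsilon\ge0$. In parts 2 and 3, assume also that $p<\infty$, $\mu$ is finite and $D$ is continuous, and let $\delta>0$.*

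1. *Let $\Phi$ be a single-spike NN with $n$ neurons, $L$ layers and $\|F-D\circ\Phi\|_p\le\epsilon$. In every model of Section 2.2, there is a multi-spike NN $\Psi$ with $L$ layers, at most $2n$ neurons and $\|F-D\circ\Psi\|_p\le\epsilon$. In $\mathrm{IF}(0,b,\rho)$, $n+2$ neurons suffice. In both cases $\Psi$ is $1$-bounded and $\Psi=\Phi$ on $\Omega$.*

2. *In $\mathrm{IF}(a,b,0)$, let $\Phi$ be as in part 1 and acyclic. Split its neurons into $q$ groups of size at most $N_s$, such that synapses within a group have no delay. Then there is an $N_s$-bounded multi-spike NN $\Psi$ with $L$ layers, $n+2q$ neurons and $\|F-D\circ\Psi\|_p\le\epsilon+\delta$.*

3. *In $\mathrm{IF}(a,b,\rho)$ with $a>0$ or $b=0$, let $\Psi$ be an acyclic $N_s$-bounded multi-spike NN with $n$ neurons, $L$ layers and $\|F-D\circ\Psi\|_p\le\epsilon$. Then there are a merging decoder $D'$ and an acyclic single-spike NN $\Phi$ with $L$ layers, at most $4N_sn$ neurons and $\|F-D'\circ\Phi\|_p\le\epsilon+\delta$.*

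None of these sizes depends on $\delta$. In part 2, a network without delays admits $q=\lceil n/N_s\rceil$, which gives $n+2$ neurons once $N_s\ge n$. If synapses only join consecutive layers, then $q\le\lceil n/N_s\rceil+1$ is possible for arbitrary delays, by grouping even and odd layers separately.

**Theorem 2 (Sharpness).** *Let $n,N_s\in\mathbb N$. In each part there are a set $\Omega$, a probability measure $\mu$ and a continuous decoder $D$ with the stated property.*

1. *In $\mathrm{IF}(a,b,0)$ with $a,b>0$, there are $c>0$ and a one-layer single-spike NN $\Phi$ with $n$ neurons such that every $N_s$-bounded multi-spike NN $\Psi$ with fewer than $n+n/N_s$ neurons satisfies*
$$\mu\big(|D\circ\Phi-D\circ\Psi|\ge c\big)\ge\tfrac12 .$$

2. *In $\mathrm{IF}(0,b,0)$, there is a one-layer $N_s$-bounded multi-spike NN $\Psi$ with $n$ neurons such that $F=D\circ\Psi$ takes values in $\{0,1\}$, and every single-spike NN $\Phi$ with $m<N_sn$ neurons satisfies*
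$$\mu\big(|F-D'\circ\Phi|\ge\tfrac12\big)\ge\frac14\Big(1-\frac m{N_sn}\Big).$$
*Here $D'$ may be any function of the spike times of all neurons of $\Phi$. If one neuron is added to $\Psi$, then $F$ is the spike count of that neuron.*

3. *In $\mathrm{IF}(0,b,\rho)$ with $b>0$ and $0<\rho<T$, there are $c>0$ and a $2$-bounded NN $\Psi$ with one neuron such that every single-spike NN $\Phi$ with $m$ neurons and every merging decoder $D'$ satisfy*
$$\mu\big(|D\circ\Psi-D'\circ\Phi|\ge c\,2^{-10m^2}\big)\ge\tfrac12 .$$

The competing networks in Theorem 2 may have any depth, cycles, weights and delays. Each estimate gives a lower bound in $L^p$ for all $p\in(0,\infty]$.

Part 1 shows that $2n$ is optimal for $1$-bounded LIF networks, and that the overhead $2\lceil n/N_s\rceil$ is optimal within a factor of two. Part 2 matches the upper bound $N_sn$ of [1] exactly. For $0<\rho<T$, the third parts of the two theorems form a dichotomy: transference in the sense of Theorem 1(3) holds if and only if $a>0$ or $b=0$.

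**Corollary 1 (Lower bounds).** *A lower bound on the error of all $1$-bounded multi-spike NNs with at most $2n$ neurons holds for all single-spike NNs with $n$ neurons. In $\mathrm{IF}(0,b,\rho)$, $n+2$ can replace $2n$. Under the assumptions of Theorem 1(3), a lower bound for all acyclic single-spike NNs with merging decoders and at most $4N_sn$ neurons holds, without loss, for all acyclic $N_s$-bounded NNs with $n$ neurons.*

**Corollary 2 (Encoders).** *Theorem 1 and Corollary 1 remain valid when the networks and the target are composed with a measurable encoder that emits a bounded number of spikes.*

### 3.1 Proof of Theorem 1

We first note that two synapses can imitate a jump of the potential. In $\mathrm{IF}(a,b,\rho)$, for $\lambda>0$, the formula for $\kappa$ gives
$$\chi(t):=\frac{\kappa(t)-e^{-b\lambda}\kappa(t-\lambda)}{e^{a\lambda}\kappa(\lambda)}=e^{-at}\varphi(t),\qquad \varphi(t)=\frac{\int_0^{\min(t_+,\lambda)}e^{(a-b)s}ds}{\int_0^\lambda e^{(a-b)s}ds}.\tag{2}$$
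The function $\varphi$ is zero up to time $0$, strictly increasing on $[0,\lambda]$, and equal to one afterwards. Two neurons that both fire once at time $s$ can deliver any fixed multiple of $\chi(t-s-d)$, for $d\ge0$, using one synapse each.

**Proof of the first part.** Let $t_v$ and $P_v$ be the spike times and free potentials of $\Phi$. Each $P_v$ is a sum of at most $Kd_{\rm in}+n$ translates of $\kappa$ with fixed weights. Hence there are $C>0$ and $\lambda\in(0,T)$ such that, for all neurons and inputs, on $[0,T]$,
$$|P_v|\le C,\qquad |P_v(t)-P_v(t')|<\vartheta_v\ \text{ whenever }|t-t'|\le2\lambda.\tag{3}$$
In the IF models, the currents are likewise bounded by some $W$.

*The bound $2n$.* Give each neuron $v$ a twin $v'$ in the same layer, with the same threshold and incoming synapses. Join $v$ and $v'$ in both directions with weight $-G$ and no delay. The twin has no other outgoing synapse.

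We check that all firing rules hold if $v$ and $v'$ fire at $t_v$ only. Both then have free potential $P_v(t)-G\kappa(t-t_v)$, so their first spike is indeed at $t_v$. In an offset model, take $G\min_{[\lambda,T]}\kappa\ge C$. By (3), the free potential stays below $2\vartheta_v$ up to time $t_v+\lambda$ and is nonpositive afterwards. In an IF model, take $G\ge We^{bT}$. The current is then nonpositive after $t_v$, and so is the reset potential. In neither case is there a second spike.

*The bound $n+2$.* Let $a=0$, so that $\chi=\varphi$. Let $x_0$ be the time of the earliest input spike. If there is none, nothing fires.

Add to the first layer a neuron $z$ with threshold $\kappa(\lambda)$ and an undelayed synapse of weight one from each input channel. Give it a twin as above, so that both fire at most once, at a common time $s$. If $x_0+\lambda\le T$, then $s\le x_0+\lambda$. Let this pair deliver $2C\varphi(t-s)$ to every original neuron $v$, and raise the threshold of $v$ to $\vartheta_v+2C$.

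If the original neurons fire at the times $t_v$, the new free potential of $v$ is
$$Q_v(t)=P_v(t)+2C\varphi(t-s).$$
Since $P_v$ vanishes up to $x_0$, (3) gives $Q_v<\vartheta_v+2C$ up to time $x_0+2\lambda$. From then on, $Q_v=P_v+2C$. So the first spike of $v$ occurs exactly at $t_v$. For $t\ge r\ge t_v$ we have
$$U_r[Q_v](t)=P_v(t)-P_v(r)\le2C<\vartheta_v+2C,$$
so there is no second spike. ∎

The other two parts perturb the potentials. This needs care, because a potential may touch its threshold without crossing it on a set of inputs of positive measure. The next lemma handles this by lowering the thresholds on different scales. When measuring distances between spike times, we identify $\infty$ with $T+1$.

**Lemma 1 (Stability).** *Let $\mu$ be finite, and let $t_j=\tau(V_j(X;t_1,\dots,t_{j-1}),\vartheta_j)$ for $j=1,\dots,J$. Assume that each $V_j$ has values in $C[0,T]$, is measurable in $X$, and is uniformly continuous in the times, uniformly in $X$. For every $\eta>0$ there are $\gamma_j\in(0,\vartheta_j/4)$ and $\zeta>0$ such that the following holds for all $X$ outside a set of measure at most $\eta$. If $Q_1,\dots,Q_J$ are continuous and*
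$$\hat t_j=\tau(Q_j,\vartheta_j-\gamma_j),\qquad\|Q_j-V_j(X;\hat t_1,\dots,\hat t_{j-1})\|_\infty\le\zeta\quad\text{for all }j,$$
*then $|\hat t_j-t_j|\le\eta$ for all $j$.*

*Proof.* We use induction on $J$, the case $J=0$ being empty. Write $V=V_J(X;t_1,\dots,t_{J-1})$. By continuity and compactness, $\tau(V,\vartheta_J-2\gamma)\to t_J$ as $\gamma\downarrow0$, also when $t_J=\infty$. Choose $\gamma_J$ so that the difference is at most $\eta$ outside a set of measure at most $\eta/2$.

Next choose $\eta'\le\eta/2$ so that moving the earlier times by at most $\eta'$ changes $V_J$ by at most $\gamma_J/2$. Apply the induction hypothesis with $\eta'$, and decrease $\zeta$ so that $\zeta\le\gamma_J/2$. Outside both exceptional sets we have $\|Q_J-V\|_\infty\le\gamma_J$. Therefore $\tau(V,\vartheta_J-2\gamma_J)\le\hat t_J\le t_J$. ∎

It suffices to build, for each $\eta$, a network of the claimed size whose spike times satisfy the hypotheses on $\hat t_j$. Indeed, along $\eta=2^{-k}$ the output trains then converge almost everywhere, by the Borel–Cantelli lemma. The decoder $D$ is continuous and hence bounded, so $F\in L^p$. By dominated convergence, the errors converge to the error of the original network.

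For the second part, one pair of neurons will take over the role of all the twins in a group.

**Lemma 2 (Relay).** *In $\mathrm{IF}(a,b,0)$, let $z,z'$ have threshold one and inhibit each other with weight $-\Gamma$. Let both receive spikes $s_1\le\dots\le s_m$ in $[0,T]$ with weight $\Gamma$, where $m\le N_s$ and all delays are zero. There are $c,\Gamma_0$, depending only on $a,b,T,N_s$, such that for $\Gamma\ge\Gamma_0$ both neurons fire exactly $m$ times up to time $T+1$, at common times $r_k\in[s_k,s_k+c/\Gamma]$.*

*Proof.* The two trains agree by symmetry. Put $r_0=c_0=0$, and suppose that $r_j\in[s_j,s_j+c_{k-1}/\Gamma]$ for $1\le j<k$. From $r_{k-1}$ until the next spike, the current consists of the contributions of $s_k,s_{k+1},\dots$ and of
$$\Gamma\sum_{j<k}\big(e^{-b(t-s_j)}-e^{-b(t-r_j)}\big)\in[-\beta,0],\qquad\beta=bN_sc_{k-1}.$$
So the next spike does not precede $s_k$, and there is none if $k=m+1$. Moreover, the potential stays at least $-\beta(T+1)$.

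Let $k\le m$. From time $\max(r_{k-1},s_k)\le s_k+c_{k-1}/\Gamma$ until the next spike, and for large $\Gamma$,
$$u'\ge\Gamma e^{-b(T+1)}-\beta-a\ge\tfrac12\Gamma e^{-b(T+1)}.$$
The claim for $r_k$ follows with $c_k=c_{k-1}+2e^{b(T+1)}(1+\beta(T+1))$. ∎

**Proof of the second part.** Order the neurons of $\Phi$ topologically and apply Lemma 1 to their free potentials. Lower the thresholds to $\vartheta_v-\gamma_v$. Let $W$ bound the current through the synapses of $\Phi$ whenever each neuron fires at most once, at any time. Put $G=We^{bT}$.

For each group, add a relay pair $z,z'$, driven by the members of the group and placed in the layer of one of them. Connect $z$ to each member with weight $-G$. Add $G$ to the weight from each member to each other member. None of these connections is delayed, so there is still at most one synapse per ordered pair.

Let $\hat t_v$ be the first spike of $v$ in the resulting multi-spike network. Up to the first time at which an original neuron fires again, Lemma 2 applies to every relay. Up to that time, the current of $v$ is the sum of three terms:

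- the current through its original synapses;
- the term $-Ge^{-b(t-\hat t_v)}\mathbf 1_{t\ge\hat t_v}$;
- the remainder $G\sum_k\big(e^{-b(t-s_k)}\mathbf 1_{t\ge s_k}-e^{-b(t-r_k)}\mathbf 1_{t\ge r_k}\big)$, where the $s_k$ are the spikes of its whole group.

By Lemma 2, the remainder has $L^1[0,T]$ norm $O(1/\Gamma)$, uniformly in the input. After $\hat t_v$, the first two terms have nonpositive sum, so the reset potential of $v$ is at most $O(1/\Gamma)$. For large $\Gamma$, no original neuron can therefore fire again, and each relay neuron fires at most $N_s$ times.

The second term does not affect the first spike. Thus $\hat t_v=\tau(\hat P_v+e_v,\vartheta_v-\gamma_v)$, where $\hat P_v$ is the original free potential evaluated at the times $\hat t$, and $\|e_v\|_\infty=O(1/\Gamma)$. For large $\Gamma$, the hypotheses of Lemma 1 hold. ∎

**Proof of the third part.** Replace each neuron $v$ of $\Psi$ by *main* neurons $v_1,\dots,v_{N_s}$ and the auxiliary neurons described below, all in the layer of $v$. Every member of this population receives the original input synapses of $v$. It also receives the weight $w_{vy}$, with delay $d_{vy}$, from every main neuron of each presynaptic neuron $y$. Call the resulting common potential $P$, and write $\vartheta=\vartheta_v$.

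Order the pairs $(v,k)$ topologically in $v$ and then by $k$. By (1), the spike times $t_{v,k}$ of $\Psi$ have the form required in Lemma 1, with
$$V_{v,1}=P_v,\qquad V_{v,k+1}=\max\big(U_{t_{v,k}+\rho}[P_v],\vartheta/2\big).$$
These functions are uniformly continuous in the times, since $\kappa$ is locally Lipschitz and $U_r[P](r)=0$. Give $v_k$ the threshold $\vartheta-\gamma_{v,k}>3\vartheta/4$ supplied by the lemma, and call its spike time $\hat t_k$.

The neuron $v_1$ receives only $P$. It remains to give $v_{k+1}$ a potential $Q$ with
$$\big\|\max(Q,\vartheta/2)-\max(U_r[P],\vartheta/2)\big\|_\infty\le\zeta,\qquad r=\hat t_k+\rho .\tag{4}$$
Truncating $Q$ at $\vartheta/2$ does not change $\hat t_{k+1}$, so Lemma 1 will then apply.

We let the auxiliary guards and samplers run until $T'=T+\rho+1$, which has no effect on $[0,T]$. Choose $C,\Lambda$ such that $|P|\le C$ and $P$ is $\Lambda$-Lipschitz on $[0,T']$, for all inputs and all presynaptic spike times. Use (2) with a number $\lambda<1/2$ satisfying $2\lambda(\Lambda+aC)\le\vartheta/4$. Then
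$$U_r[P]\le\vartheta/4\quad\text{up to time }r+2\lambda .\tag{5}$$

*Step 1: keeping the later neurons silent.* Two identical *guards* have potential $P$ and threshold $\vartheta/4$. Let $s$ be their spike time. They turn the potential of the samplers and of $v_2,\dots,v_{N_s}$ into
$$\tilde P(t)=P(t)-Ce^{aT'}\chi(t-s).$$
We have $P\le\vartheta/2$ up to time $s+\lambda$, and $\tilde P\le0$ from then on. Hence $\tilde P\le\vartheta/2$ everywhere and $\hat t_1\ge s+\lambda$. The further input to $v_{k+1}$ will arrive only after $\hat t_k$, so inductively $r\ge s+\lambda$. For $t\ge r$, the guard term is a multiple of $e^{-at}$. Therefore
$$U_r[\tilde P]=U_r[P].\tag{6}$$

*Step 2: measuring $\tilde P(r)$.* Two identical *samplers* have threshold $\vartheta$ and receive, besides $\tilde P$, a synapse from $v_k$ with a large weight $G$ and delay $\rho$. Their potential is $\tilde P(t)+G\kappa(t-r)$.

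If $\hat t_k=\infty$, they stay silent, $Q$ will equal $\tilde P$, and (4) is trivial. Otherwise, let $\sigma$ be their spike time. Let $\ell$ be the least solution of $G\kappa(\ell)=\vartheta$, and put $r'=r+\ell$. As $\tilde P\le0$ after $r$, we have $\sigma\ge r'$. Since $\kappa(t)=t+O(t^2)$ and $\tilde P$ is bounded and Lipschitz, we also have $\sigma-r=O(1/G)$ and
$$G(\sigma-r')=-\tilde P(r)+O(1/G).\tag{7}$$
All implied constants are uniform in the input and in the spike times.

*Step 3: subtracting it.* Give $v_{k+1}$ the potential $Q=\tilde P+Z$, where
$$Z(t)=\begin{cases}\frac Ga\big(\chi(t-\sigma)-\chi(t-r')\big),&a>0,\\ G\big(\kappa(t-r')-\kappa(t-\sigma)\big),&a=b=0.\end{cases}$$
The samplers deliver the term containing $\sigma$. The neuron $v_k$ and an identical copy of it deliver the term containing $r'=\hat t_k+\rho+\ell$.

Put $Y=\frac Ga(e^{a(\sigma-r')}-1)$ in the first case and $Y=G(\sigma-r')$ in the second. By (7), $Y=-\tilde P(r)+O(1/G)$. The function $Z$ vanishes up to $r'$, and
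$$Z(t)\le Ye^{-a(t-r')}\quad\text{for }t\ge r',\qquad\text{with equality for }t\ge\sigma+\lambda .$$
In the first case this follows from (2) and $\varphi(t-\sigma)\le\varphi(t-r')\le1$. In the second it follows from $\kappa(t)=t_+$.

Take $G$ so large that $\sigma\le r+\lambda$. By (6), $Q=U_r[P]+O(1/G)$ from time $r+2\lambda$ on. On $[r',r+2\lambda]$, (5) and (6) give $Q\le\vartheta/4+O(1/G)$. Before $r'$, we have $Q=\tilde P\le\vartheta/2$. Together with (5), this proves (4) for large $G$.

The population has $N_s$ main neurons, $N_s-1$ copies, $2(N_s-1)$ samplers and two guards, which makes $4N_s-1$ neurons. The network is acyclic. The decoder $D'$ merges the main neurons of each output population. ∎

### 3.2 Proof of Theorem 2

**Proof of the first part.** Let $R$ be a large integer, depending only on $n$ and $N_s$, and let $h=T/(R+1)$. Channel $i\le n$ carries one spike $x_i$. The $x_i$ are independent and uniform on the grid $\{h,2h,\dots,Rh\}$. Put
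$$\alpha=e^{-ah},\qquad\beta=e^{-bh},\qquad\gamma=(1-\alpha)(1-\beta)/3 .$$
Choose $0<\lambda\le\min(1,\alpha\beta\gamma h/4)$ such that $\kappa$ is strictly increasing on $[0,\lambda]$.

Neuron $i$ of $\Phi$ receives channel $i$ with weight one and has threshold $\kappa(\lambda)$, so it fires at $x_i+\lambda$. The decoder returns the number of spikes and the sum of the spike times of each output. Set $c=\lambda$.

Let $\Psi$ be a competitor as in the statement. Call it *accurate* on $x$ if each output neuron $i$ fires exactly once, within $[x_i,x_i+2\lambda]$. An error below $c$ implies accuracy.

*Most grid points are quiet.* Fix $i$ and the $x_j$ with $j\ne i$. Normalise the threshold of output neuron $i$ to one, and let $u$ be its potential in the *reference run* $x_i=Rh$. This run has at most $J=n+2nN_s$ *events*, meaning arrivals at neuron $i$ or spikes of it. Call a grid point $t$ *quiet* if $[t,t+h]$ contains no event and $u(t)\le1-\gamma$.

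Between events, $u''+(a+b)u'+abu=0$. There $u$ is either zero or has at most one critical point, so $\{u>1-\gamma\}$ consists of at most two intervals. Between events we also have
$$u(t+2h)-(\alpha+\beta)u(t+h)+\alpha\beta u(t)=0 .$$
For three values in $[1-\gamma,1]$, the left side would be at least $(1-\alpha)(1-\beta)-2\gamma>0$. Each of the intervals thus contains at most two grid points. All but $2J+4(J+1)$ grid points are therefore quiet.

*A quiet point requires another spike.* Suppose that $x_i$ is quiet and $\Psi$ is accurate on $x$. We claim that a spike from a source other than channel $i$ arrives at neuron $i$ during $[x_i,x_i+h]$.

Assume otherwise. The run agrees with the reference run before $x_i$, and neuron $i$ does not fire during $[x_i,x_i+h]$ in the reference run. Its spike at some $t^*\le x_i+2\lambda$ must therefore be preceded by an arrival of positive weight from channel $i$. Hence $e^{bt}I(t)$ is nondecreasing on $[x_i,x_i+h]$.

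The potential climbs from $1-\gamma$ to $1$ within a time $2\lambda$, and $u'\le I$ wherever $u\ge0$. So $I\ge\gamma/(2\lambda)$ at some time in $[x_i,t^*]$. It follows that $I\ge\beta\gamma/(2\lambda)$ on $[t^*,x_i+h]$, an interval of length at least $h/2$. Without another spike, the reset potential would reach $\alpha\beta\gamma h/(4\lambda)\ge1$. The neuron thus fires twice, contradicting accuracy.

*Counting.* Let $\Delta$ consist of zero and the delays of $\Psi$, so that $|\Delta|\le7n^2$. Call $x$ *generic* if $\operatorname{dist}(x_i-x_j,\Delta-\Delta)>h$ for all $i\ne j$. The probability that $x$ is not generic, or that some $x_i$ is not quiet, is at most
$$\big(3n^2|\Delta|^2+n(6J+4)\big)/R .$$
We choose $R$ so that this is at most $1/2$.

Suppose that $\Psi$ is accurate on one of the remaining inputs. By genericity, the spike that the claim provides for $i$ comes neither from another input channel nor from another output neuron. Also by genericity, one spike cannot serve two indices $i$. The non-output neurons thus emit at least $n$ spikes. This is impossible, since there are fewer than $n/N_s$ of them. ∎

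**Proof of the second part.** Put $M=N_sn$ and $h=T/(4(M+2)R)$, where $R$ is a large integer depending only on $M$. For $j=1,\dots,M$, let $x_j=4h(jR+\nu_j)$, with the $\nu_j$ independent and uniform on $\{1,\dots,R\}$. Define $h'\in(0,h]$ by $e^{bh'}+e^{-bh}=2$ if $b>0$, and put $h'=h$ if $b=0$.

*The inputs.* In the input $X^0(x)$, channel $\lceil j/N_s\rceil$ carries a pair of simultaneous spikes at $x_j$, for every $j$. In $X^j(x)$, the $j$-th pair is *split* into spikes at $x_j-h$ and $x_j+h'$. In all inputs, channel $n+i$ repeats channel $i$ with a lag $h$. The measure $\mu$ draws $x$ and a uniform index $j$, and returns $X^0(x)$ or $X^j(x)$ with equal probability. Let $F$ be zero in the first case and one in the second.

*The multi-spike network.* Neuron $i$ has threshold $2\kappa(h)$ and receives channels $i$ and $n+i$ with weights $1$ and $-e^{-bh}$. By (2) with $\lambda=h$, a spike at $s$ and its repetition together contribute $\kappa(h)\varphi(t-s)$. The neuron therefore fires once for each of its $N_s$ pairs. It does so at $x_j+h$ if the pair is intact, and at $x_j+h+h'$ if it is split. Thus $F=1$ exactly when some output spike lies outside $h+4h\mathbb Z$. As $\Omega$ is finite, a continuous decoder realises this rule.

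For the last assertion, add a neuron with weight $1$ from each of the channels $n+1,\dots,2n$ and weight $-2$ from each of the $n$ neurons. Intact pairs contribute nothing to it. A split pair contributes $\kappa(t-x_j)-\kappa(t-x_j-h-h')$, whose maximum is $\kappa(h+h')$ by concavity. With this threshold, the neuron fires exactly $F$ times.

*The lower bound.* Let $\Phi$ have $m<M$ neurons. We let it run beyond $T$, which only gives the decoder more information. Let $\Delta$ consist of zero and of $d$ and $d+h$ for all delays $d$ of $\Phi$. Then $|\Delta|\le7M^2$. Put $\mathcal E=\Delta-\Delta$.

Call $x$ *generic* if $\operatorname{dist}(x_j-x_l,\mathcal E-\mathcal E)>4h$ for all $j\ne l$. This fails with probability at most $3M^2|\Delta|^4/R$, which we make at most $1/2$.

Fix a generic $x$, and let $t_v$ be the spike times on $X^0(x)$. Say that $v$ *watches* $j$ if $t_v<\infty$ and $\operatorname{dist}(t_v-x_j,\mathcal E)\le2h$. By genericity, each neuron watches at most one index. At least $M-m$ indices are therefore unwatched. We claim that, for an unwatched $j$, the spike times on $X^j(x)$ are again the $t_v$.

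Define
$$(\mathcal AP)(t)=\tfrac12\big(P(t+h)+P(t-h')\big).$$
This operator fixes constants. It also fixes $e^{-bt}$ if $b>0$, and $t$ if $b=0$. Consequently, it leaves the value of $\kappa(\cdot-s)$ at $t$ unchanged whenever $|t-s|>h$.

Write $P_v=P_v^j+P_v^{\rm rest}$, where $P_v^j$ is the contribution of the $j$-th pair and its repetition. If we split this pair and keep the spike times of all neurons, the potential becomes $\tilde P_v=\mathcal AP_v^j+P_v^{\rm rest}$. There are two cases.

- If $\operatorname{dist}(t,x_j+\Delta)>h$, then $\tilde P_v(t)=P_v(t)$. This covers $t=t_v$, because $j$ is unwatched.
- Otherwise, $[t-h,t+h]$ lies within $2h$ of a point of $x_j+\Delta$. Since $x$ is generic and $j$ is unwatched, it contains neither $t_v$ nor an arrival belonging to $P_v^{\rm rest}$. Hence $\tilde P_v(t)=(\mathcal AP_v)(t)$. If $t<t_v$, then $t+h<t_v$, so this is an average of two values below $\vartheta_v$.

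In both cases the firing rule is respected, which proves the claim. Any decoder gives the same value on $X^0(x)$ and $X^j(x)$, so it errs by at least $1/2$ on one of them. The probability of such an error is at least $\frac12\cdot\frac{M-m}M\cdot\frac12$. ∎

**Proof of the third part.** Fix $x^*\in(\rho,\min(T,2\rho))$. The neuron receives three spikes on separate channels, at times $0$, $x\in[\rho/2,\rho]$ and $x^*$, with weights $b$, $b$ and $-2b$. Under $\mu$, the variable $\xi=e^{bx}$ is uniformly distributed.

For a small threshold $\vartheta$, the first spike occurs at a time $t_1<\rho/2$ that does not depend on $x$. Put $r=t_1+\rho$ and $\omega=e^{br}$. From $r$ until the next spike or arrival, the potential is $(1+\xi)(e^{-br}-e^{-bt})$. For small $\vartheta$, the second spike therefore occurs at a time $t_2<x^*$ with
$$e^{bt_2}=\psi(\xi):=\omega+\frac{\vartheta\omega^2}{1+\xi-\vartheta\omega}.$$
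The second refractory period ends after $x^*$, when the current is negative. So there is no third spike.

Let $D$ return $e^{bt}$ for the last spike $t$ of a train, and zero for the empty train. Then $D\circ\Psi=\psi(\xi)$, and $\psi''$ is bounded below by a positive constant.

Now let $\Phi$ have $m$ neurons. For each neuron $v$, record either that it is silent or the set $\mathcal C_v$ of sources whose spikes arrive strictly before $t_v$. There are at most $2^{m(m+3)}$ such records. If $v$ fires, its threshold equation reads
$$\Big(\sum_{y\in\mathcal C_v}w_{vy}-b\vartheta_v\Big)e^{bt_v}=\sum_{y\in\mathcal C_v}w_{vy}e^{bd_{vy}}e^{bt_y}.$$
The bracket is nonzero, since otherwise $P_v$ would equal $\vartheta_v$ on an interval before $t_v$. Each source in $\mathcal C_v$ fires before $v$. By induction, each $e^{bt_v}$ is thus an affine function of $\xi$ that is determined by the record.

At every $\xi$, the value of $D'\circ\Phi$ is zero or one of the $e^{bt_v}$. It therefore agrees with one of at most $J=1+m2^{m(m+3)}\le2^{5m^2}$ fixed affine functions.

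For any affine $g$, we have $\mu(|\psi-g|\le\eta)\le C\sqrt\eta$, with $C$ independent of $g$. To see this, note that a set of Lebesgue measure $l>0$ contains three points at mutual distances at least $l/3$. If $|\psi-g|\le\eta$ at these points, the second divided difference there is $O(\eta/l^2)$. It is also at least $\frac12\min\psi''$, which gives the estimate.

With $\eta=(2CJ)^{-2}$, the error exceeds $\eta$ on a set of measure at least $1/2$. This is the claim with $c=(2C)^{-2}$. ∎

**Corollaries.** Corollary 1 is the contrapositive of Theorem 1, with $\delta\downarrow0$ for the last statement. Corollary 2 follows by taking $\mu$ to be the image of the data measure under the encoder.

## 4 Limitations

Our assumptions are more specific than the wording of [1]. We require a bounded number of input spikes and a continuous kernel that is positive after onset. Dirac synapses, which make the potential jump, are not covered. Neither are adaptive thresholds or conductance-based models.

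The constructions add lateral and skip connections, and some of them add delays. A group in Theorem 1(2) that spans several layers also creates backward connections. The architecture of [1] permits these, but its own constructions do not need them. Weights can be kept bounded, yet the ratios between weights and thresholds may be extreme, so we claim no robustness to noise.

Parts 2 and 3 of Theorem 1 are approximate. We have not proved them for cyclic networks, discontinuous decoders or $p=\infty$. The constant $4$ in part 3 may not be optimal, and a factor of two remains between the upper and lower bounds on the LIF overhead.

Finally, only part 2 of Theorem 2 allows arbitrary decoders. Parts 1 and 3 concern the decoders that occur in the transference principle, namely the unchanged decoder and the merging decoder.
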